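# Computational Thresholds for Multilayer Block Models with Unknown Signs via Power Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each layer of a multilayer graph may be assortative or disassortative, and often we are not told which. Consider the two-community block model with $n$ vertices, $T$ layers and edge density $\rho$. Polynomial-time recovery was known for $n\rho\sqrt T\gg\sqrt{\log n}$, and there was low-degree evidence of hardness for $n\rho\sqrt T\lesssim(\log n)^{-1.4}$. We resolve the range in between, using a matrix power mean over all $2^T$ sign patterns. Recovery takes polynomial time when $n\rho\sqrt T$ is any positive constant, and for $T=n^{o(1)}$ this quantity may tend to zero. We find the exact detection threshold for polynomials of degree $D$: the signal-to-noise ratio of one layer, multiplied by the $L^D$ norm of a sum of $T$ random signs, must exceed one. We also prove a lower bound for polynomials of bounded width and arbitrary degree, a class that includes all subgraph counts of bounded treewidth. It matches our polynomial-time guarantee with no logarithmic gap.

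## 1. Introduction

Several relations observed on the same vertices can reveal communities even when each relation is far too sparse to be useful alone. If all layers are assortative, it suffices to add them. If an unknown half are disassortative, the signal in the sum cancels.

Lei and Lin (2023) avoid this cancellation by adding the squared adjacency matrices and removing the diagonal. Their method is consistent for $n\rho\sqrt T\gg\sqrt{\log(n+T)}$, and they asked whether this is optimal. Lei, Zhang and Zhu (2024) gave a partial answer in a two-community model. They showed that $n\rho T\to\infty$ suffices without computational constraints, while polynomials of slightly superlogarithmic degree fail for $n\rho\sqrt T\lesssim(\log n)^{-1.4}$. This leaves open where efficient inference begins, and whether there is a sharp transition at $n\rho\sqrt T\asymp1$.

**Contributions.** For $T\le n^{O(1)}$ put

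$$\ell_*=\min\Big\{T,\ \frac{\log n}{\log(2+T/\log n)}\Big\}.$$

We give a polynomial-time algorithm that is consistent whenever $n\rho T\to\infty$ and $n\rho\sqrt{T\ell_*}\ge c$, for any fixed $c>0$. So the bias-adjusted guarantee is not optimal, and there is no critical constant. We then locate the detection threshold of degree-$D$ polynomials, including its constant, and their recovery threshold up to a constant. These results show that degree alone cannot certify that our algorithm is optimal. We therefore prove a second lower bound, in terms of the width that governs the cost of dynamic programming. It applies as soon as $n\rho\sqrt{T\ell_*}\to0$.

The computational lower bounds are unconditional statements about classes of polynomials. They do not cover all algorithms. Proofs are in the appendix.

**Notation.** The labels $\sigma\in\{\pm1\}^n$ are uniform. Under $\mathbb P$, given $\sigma$, the edge indicators $A_t(ij)$, for $i<j$ and $t\in[T]$, are independent with mean $\rho_t(1+\varepsilon_t\sigma_i\sigma_j)$. The densities $\rho_t\in(0,1/2]$ are known and the $\varepsilon_t\in[-1,1]$ are unknown. Under $\mathbb Q$, every $\varepsilon_t$ is zero.

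Let $X_t$ be the symmetric matrix with zero diagonal and entries $X_t(ij)=(A_t(ij)-\rho_t)/\sqrt{\rho_t(1-\rho_t)}$. Then

$$\mathbb E[X_t(ij)\mid\sigma]=\mu_t\sigma_i\sigma_j,\qquad \mathbb E[X_t(ij)^2\mid\sigma]=1+c_t\sigma_i\sigma_j,\tag{1}$$

where $\mu_t=\varepsilon_t\sqrt{\rho_t/(1-\rho_t)}$ and $c_t=\varepsilon_t(1-2\rho_t)/(1-\rho_t)\in[-1,1]$.

In the *random-sign model*, $\rho_t=\rho$ and $\varepsilon_t=\varepsilon\tau_t$, with $\tau\in\{\pm1\}^T$ uniform and independent of $\sigma$. The signal-to-noise ratio of one layer is

$$s=n\mu_t^2=\frac{n\rho\varepsilon^2}{1-\rho}.$$

Lei, Zhang and Zhu take $\varepsilon=1/2$ and condition $\sigma$ and $\tau$ to be exactly balanced. Our algorithmic results also cover that version.

An estimator is *consistent* if, up to a global sign, it mislabels a vanishing expected fraction of the vertices. Limits are as $n\to\infty$. We write $(n)_k=n(n-1)\cdots(n-k+1)$ and $\binom T{\le m}=\sum_{j\le m}\binom Tj$. The Euclidean norm of a vector is $|\cdot|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$.

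## 2. Related work

**Known signs.** When the parameters of the layers are known, their signal-to-noise ratios add, so the Kesten–Stigum threshold is $sT=1$ (Heimlicher et al., 2012). Gong et al. (2026) prove a sharp threshold for sparse layers with covariates. Li (2026) gives evidence of hardness below the Kesten–Stigum threshold for $n^{o(1)}$ layers.

**Unknown signs.** Besides the two papers above, Lei et al. (2020) analyze a least-squares estimator. Agterberg (2026) studies statistical and computational limits for estimating common subspaces. For long matrix and tensor completion, Stephan and Zhu (2024) remove logarithmic factors with non-backtracking walks on wedges, an analogue of our case $p=2$.

**Tensor PCA.** The data form a sparse $n\times n\times T$ spiked tensor. Trade-offs between signal and time are known for random constraint satisfaction and tensor PCA (Raghavendra et al., 2017; Wein et al., 2019), with corresponding low-degree bounds (Kunisky et al., 2022). For Gaussian tensor PCA, Li (2025) and Kothari and Xu (2025) show that the polynomial-time transition is smooth. These algorithms treat tensors with equal sides and cost $n^{O(\ell)}$ at level $\ell$. We need sparse entries, and a cost whose exponential part involves only the layers. The parity sets in our dynamic program are those of the Kikuchi matrices of Wein et al., used for the layer index alone.

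**Techniques.** Cycle and self-avoiding walk statistics for block models are due to Massoulié (2014) and Mossel et al. (2015). Hopkins and Steurer (2017) evaluate them by the colour coding of Alon et al. (1995). Our notion of width resembles the Gaussian width of Ben-Sasson and Impagliazzo (2010).

### 2.1. Power Means over Sign Patterns

For $\xi\in\{\pm1\}^T$ let $X_\xi=\sum_t\xi_tX_t$. For even $p$ and uniform $\xi$, consider the matrix power mean (Bhagwat and Subramanian, 1978)

$$M_p=\big(\mathbb E_\xi X_\xi^p\big)^{1/p}.$$

Mercado et al. (2018; 2019) merge graph Laplacians by power means and show that an extreme exponent acts as a logical OR. Here the mean runs over guesses of the signs. At one end, $M_2^2=\sum_tX_t^2$ is the sum of squares. At the other, the norm of $M_p$ tends to the largest norm of any $X_\xi$.

Call a word *even* if every letter occurs an even number of times. For a multiple $k$ of $p$, let $\mathcal E\subseteq[T]^k$ be the set of concatenations of $k/p$ even words of length $p$. Then

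$$M_p^k=\sum_{w\in\mathcal E}X_{w_1}\cdots X_{w_k}.$$

The analysis depends on

$$\theta_p=\Big\|\sum_t\xi_t\Big\|_p,\qquad \beta_p=\Big\|\sum_t\xi_t\mu_t\Big\|_p,\qquad \kappa_p=\frac{n\beta_p^2}{\theta_p}.$$

In the random-sign model, $\kappa_p=s\theta_p$.

The number of even words of length $p$ is $\theta_p^p$. Pairing equal letters shows that it is at most $(p-1)!!\,T^{p/2}$, and at least $(p-1)!!\,(T)_{p/2}$ when $p\le2T$. Using $(2m-1)!!\ge(m/e)^m$, $(T)_m\ge(T/e)^m$ and monotonicity in $p$, we get the first pair of bounds below. The second pair follows by considering $\xi=(1,\dots,1)$.

$$e^{-1}\sqrt{T\min(p/2,T)}\le\theta_p\le\sqrt{pT},\qquad 2^{-T/p}\,T\le\theta_p\le T.\tag{2}$$

| Exponent | $\theta_p$ |
|---|---|
| $p=2$ | $\sqrt T$ |
| $1\ll p\ll T$ | $(1+o(1))\sqrt{pT/e}$ |
| $p\gg T$ | $(1+o(1))\,T$ |

### 2.2. The Self-Avoiding Power Mean

We keep only the self-avoiding terms of $M_p^k$. For a walk $\gamma=(v_0,\dots,v_k)$ let

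$$X(\gamma)=\sum_{w\in\mathcal E}\prod_{r=1}^kX_{w_r}(v_{r-1}v_r).$$

A *cycle* has $v_0=v_k$ and distinct $v_1,\dots,v_k$, which are its *inner* vertices. Given disjoint vertex sets $U$ and $W$, a *path* has distinct endpoints in $U$ and distinct inner vertices $v_1,\dots,v_{k-1}$ in $W$.

Fix $\delta\in(0,1]$ and put $q=(1+\delta/2)^{-1}$. Unless stated otherwise, $k$ is the least multiple of $p$ with $q^k\le n^{-2}$. Thus $k\le p+O_\delta(\log n)$.

Draw $R=\lceil ne^k\rceil$ independent uniform colourings of the vertices with $k$ colours. Let $\omega(\gamma)$ be the fraction of colourings in which the inner vertices of $\gamma$ have distinct colours, divided by the probability of that event.

> **Algorithm 1.** *Input:* the layers, an even $p$, and $\delta$. *Output:* labels $\hat\sigma$.
>
> Set $x=1$ and $\hat\sigma_x=1$. For each vertex $y\ne x$:
>
> 1. Split $[n]\setminus\{x,y\}$ into $U$, of size $\lfloor\delta n/8\rfloor$, and $W$, without looking at the data.
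> 2. For distinct $a,b\in U$, compute $F_{ab}=\sum_\gamma\omega(\gamma)X(\gamma)$, summing over paths from $a$ to $b$. Set $F_{aa}=0$.
> 3. Compute layer weights $z_t=\sum_{a<b\in U}F_{ab}X_t(ab)$.
> 4. For $v\in\{x,y\}$ and $a\in U$, set $r_v(a)=\sum_tz_tX_t(va)$.
> 5. Set $\hat\sigma_y=\operatorname{sign}(r_x^\top Fr_y)$.

For detection, let $\Phi=\sum_\gamma\omega(\gamma)X(\gamma)$, summing over all $(n)_k$ cycles. The *cycle test* rejects $\mathbb Q$ if $\Phi\ge\sqrt{nV}$, where $V=4k(n)_k\theta_p^k$.

## 3. Block Model Analysis of the Self-Avoiding Power Mean

The first theorem holds for every fixed choice of the $\varepsilon_t$. The layers may differ in density, strength and sign.

**Theorem 1.** *Fix $\delta\in(0,1]$. Let $p=o(\sqrt n)$ be even, and suppose $\kappa_p\ge1+\delta$.*

- *Algorithm 1 and the cycle test use at most $T\,n^{O_\delta(1)}(2e)^p\binom T{\le p/2}$ arithmetic operations.*
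- *Both error probabilities of the cycle test tend to zero.*
- *If also $n|\mu|^2\to\infty$, then Algorithm 1 is consistent.*

The exponent of $n$ does not depend on $p$. This lets $p$ grow within polynomial time.

From now on we work in the random-sign model.

**Corollary 1.** *Let $T\le n^{O(1)}$ and fix any $c>0$. If $s\sqrt{T\ell_*}\ge c$ and $sT\ge1+c$, then detection with vanishing error is possible in polynomial time. If also $sT\to\infty$, so is consistent recovery.*

For fixed $\varepsilon$ this gives the following conditions.

| Number of layers | Sufficient for polynomial-time recovery |
|---|---|
| $T=O(\log n)$ | $n\rho T\to\infty$ |
| $T=(\log n)^a$, $a>1$ | $n\rho\sqrt T\ge c\sqrt{\log\log n/\log n}$ |
| $T=n^a$, $a>0$ | $n\rho\sqrt T\ge c$ |

### 3.1. The Threshold at Each Degree

For a space $\mathcal V$ of polynomials in the edge indicators, put

$$\operatorname{Adv}(\mathcal V)=\sup_{f\in\mathcal V}\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$

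We say that $f$ *strongly separates* $\mathbb P$ and $\mathbb Q$ if its standard deviation under each is $o(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$. The condition $\operatorname{Adv}\to0$ rules this out, and it also rules out weak separation, in which $o$ is replaced by $O$.

The condition of Theorem 1 turns out to be the exact threshold at degree $p$.

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $T\to\infty$, and let $D\to\infty$ be even.*

- *If $s\theta_D\le1-\delta$, then polynomials of degree at most $D$ have $\operatorname{Adv}\to0$.*
- *If $s\theta_D\ge1+\delta$ and $D=o(\sqrt n)$, then a polynomial of degree $D$ strongly separates $\mathbb P$ and $\mathbb Q$.*

For $\varepsilon=1/2$ and $1\ll D\ll\min(T,\sqrt n)$, the threshold is

$$n\rho\sqrt T=(4+o(1))\sqrt{e/D}.$$

Taking $D\gg T$ gives the statistical threshold, which is the same as with known signs.

**Corollary 2.** *Let $T\to\infty$. The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to $0$ if $sT\le1-\delta$. It tends to $1$ if $sT\ge1+\delta$ and $T=o(\sqrt n)$.*

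For recovery, let $\operatorname{Corr}_D$ be the supremum of $\mathbb E_{\mathbb P}[f\sigma_1\sigma_2]/\sqrt{\mathbb E_{\mathbb P}f^2}$ over polynomials of degree at most $D$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold.*

- *If $|\varepsilon|\le1/2$, $D<n$ and $s\sqrt{TD}\le c_0$, then $\operatorname{Corr}_D^2\le1/n$.*
- *If $D$ is even, $\log n\ll D\ll\sqrt n$ and $s\theta_D\ge1+\delta$ for fixed $\delta\in(0,1]$, then $\operatorname{Corr}_D\ge\delta/3-o(1)$.*

By (2), the two conditions match up to a constant when $D\le T$.

### 3.2. The Threshold at Each Width

Suppose $T=n^a$ and $(\log n)^{-1/2}\ll n\rho\sqrt T\ll1$. By Theorem 2, polynomials of logarithmic degree succeed, so no low-degree lower bound can reach Corollary 1. Yet our method needs superpolynomial time to evaluate those polynomials. The cost comes from the number of indices it must remember, which we now measure directly.

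A monomial $X^\alpha$ is indexed by a set $\alpha$ of triples $(\{i,j\},t)$. Vertices and layers are both called *indices*, and are regarded as distinct objects. Let $\partial\alpha$ be the set of indices that occur an odd number of times in $\alpha$. Call $\alpha$ *even* if $\partial\alpha=\emptyset$.

**Definition 1.** A nonempty set $\alpha$ has *width* at most $\ell$ if its triples can be placed at the leaves of a rooted binary tree so that, for the set $\alpha'$ below any node,

$$|\partial\alpha'\cap\partial(\alpha\setminus\alpha')|\le\ell.$$

Let $\mathcal V_\ell$ be the span of the constants and of all $X^\alpha$ of width at most $\ell$.

There is no restriction on the degree. Branchwidth is at most treewidth plus one (Robertson and Seymour, 1991). So $\mathcal V_\ell$ contains all linear combinations of subgraph counts, centred or not, whose templates have treewidth below $\ell$ as hypergraphs on vertices and layers.

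**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every integer $\ell\ge3$.*

- *If $Cs\sqrt{T\ell}\le1/2$, then $\operatorname{Adv}(\mathcal V_\ell)\le2Cs\sqrt{T\ell}$.*
- *If $s\sqrt{T\ell}\ge5$, $\ell\le T$ and $\ell=o(\sqrt n)$, then a member of $\mathcal V_\ell$ strongly separates $\mathbb P$ and $\mathbb Q$.*

**Corollary 3.** *Let $T\le n^{O(1)}$. If $s\sqrt{T\ell_*}\to0$, then $\operatorname{Adv}(\mathcal V_\ell)\to0$ for every $\ell=O(\ell_*)$.*

This is immediate from Theorem 4. A dynamic program of width $\ell$ tabulates over sets of $\ell$ indices, and for $\ell_*\ll\ell\le T$ there are superpolynomially many such sets. For this class of methods, Corollaries 1 and 3 therefore place the polynomial-time boundary at $s\asymp(T\ell_*)^{-1/2}$.

Theorem 4 concerns detection. When $ns\to\infty$, recovery is no easier, at the price of one additional layer. If $\hat\sigma$ has constant overlap with $\sigma$, then $|\hat\sigma^\top X_{T+1}\hat\sigma|$ is of order $n\sqrt{ns}$ under $\mathbb P$, and it is $O(n)$ in probability under $\mathbb Q$.

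## References

- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
- Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. *J. ACM*.
- Ben-Sasson, E., Impagliazzo, R. (2010). Random CNF's are hard for the polynomial calculus. *Comput. Complexity*.
- Bhagwat, K. V., Subramanian, R. (1978). Inequalities between means of positive operators. *Math. Proc. Cambridge Philos. Soc.*
- Gong, S., Huang, D., Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
- Heimlicher, S., Lelarge, M., Massoulié, L. (2012). Community detection in the labelled stochastic block model. Preprint.
- Hopkins, S., Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Kothari, P., Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. Preprint.
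- Kunisky, D., Wein, A., Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *ISAAC Congress*.
- Lei, J., Chen, K., Lynch, B. (2020). Consistent community detection in multi-layer network data. *Biometrika*.
- Lei, J., Lin, K. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *JASA*.
- Lei, J., Zhang, A., Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.*
- Li, Z. (2025). A smooth computational transition in tensor PCA. Preprint.
- Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
- Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- Mercado, P., Gautier, A., Tudisco, F., Hein, M. (2018). The power mean Laplacian for multilayer graph clustering. *AISTATS*.
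- Mercado, P., Tudisco, F., Hein, M. (2019). Spectral clustering of signed graphs via matrix power means. *ICML*.
- Mossel, E., Neeman, J., Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*.
- Raghavendra, P., Rao, S., Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.
- Robertson, N., Seymour, P. (1991). Graph minors X. *J. Combin. Theory B*.
- Schramm, T., Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Stephan, L., Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. *COLT*.
- Wein, A., El Alaoui, A., Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

# Appendices

Appendix A proves the moment bounds behind all the positive results. Appendices B to E prove Theorems 1 to 4 and the corollaries.

## A. Moments of the Self-Avoiding Power Mean

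Write $\theta,\beta,\kappa$ for $\theta_p,\beta_p,\kappa_p$, so that $\theta/\beta^2=n/\kappa$. Here $k\ge3$ is any multiple of $p$, the $\varepsilon_t$ are fixed, and implied constants may depend on $\delta$.

The first lemma shows that every coincidence between two words costs the same factor, wherever it occurs.

**Lemma 1.** *Let $I,I'\subseteq[k]$ have size $j$, and let $\phi:I\to I'$ be a bijection. Then*

$$\sum_{\substack{w,w'\in\mathcal E\\ w_r=w'_{\phi(r)}\ \forall r\in I}}\ \prod_{r\notin I}|\mu_{w_r}|\prod_{r\notin I'}|\mu_{w'_r}|\ \le\ \beta^{2k}(n/\kappa)^j.$$

*Proof.* For $\nu\in[T]^I$ let

$$N_I(\nu)=\sum_{w\in\mathcal E:\ w|_I=\nu}\ \prod_{r\notin I}|\mu_{w_r}|.$$

The left side of the claim is $\sum_\nu N_I(\nu)N_{I'}(\nu\circ\phi^{-1})$. By Cauchy–Schwarz it suffices to show that $\sum_\nu N_I(\nu)^2\le\theta^j\beta^{2(k-j)}$ for every $I$.

This sum factors over the $k/p$ blocks. Consider a block containing $i$ positions of $I$. Let $B=\sum_t\xi_t|\mu_t|$, so that $\|B\|_p=\beta$, and let $(\xi',B')$ be an independent copy of $(\xi,B)$. The factor of this block is

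$$\sum_{\nu\in[T]^i}\big(\mathbb E[\xi_{\nu_1}\cdots\xi_{\nu_i}B^{p-i}]\big)^2=\mathbb E\big[\langle\xi,\xi'\rangle^i(BB')^{p-i}\big]\le\theta^i\beta^{2(p-i)}.$$

The last step is Hölder's inequality, with $\|\langle\xi,\xi'\rangle\|_p=\theta$ and $\|BB'\|_p=\beta^2$. ∎

Put $Y(\gamma)=\beta^{-k}\sigma_{v_0}\sigma_{v_k}X(\gamma)$. Since $\sum_{w\in\mathcal E}\prod_r\mu_{w_r}=\beta^k$, we have $\mathbb E[Y(\gamma)\mid\sigma]=1$ for every path or cycle. In set operations we identify a walk with its edge set.

**Lemma 2.** *For two paths, or two cycles, $\gamma$ and $\gamma'$,*

$$0\le\mathbb E[Y(\gamma)Y(\gamma')]\le\sum_{J\subseteq\gamma\cap\gamma'}a_J\,(n/\kappa)^{|J|},$$

*where $a_J=2$ if $J$ is an entire cycle and $a_J=1$ otherwise.*

*Proof.* Expand over words $w,w'$, viewed as assignments of layers to edges. Let $J$ be the set of common edges that receive the same layer. Write $\sigma_e=\sigma_i\sigma_j$ for $e=ij$.

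The labels on edges outside $J$ cancel against the endpoint labels. By (1), the conditional expectation of the $(w,w')$ term is therefore

$$\beta^{-2k}\prod_{e\in\gamma\setminus J}\mu_{w(e)}\prod_{e\in\gamma'\setminus J}\mu_{w'(e)}\prod_{e\in J}(1+c_{w(e)}\sigma_e).$$

Each layer occurs an even number of times in the first two products together, so their product is nonnegative. The last product is also nonnegative. Its mean is $1$ if $J$ is a forest, and $1+\prod_ec_{w(e)}\le2$ if $J$ is a cycle. For each $J$, apply Lemma 1. ∎

**Lemma 3.** *Let $\kappa\ge1+\delta$ and $k=o(\sqrt n)$, and let $U,W$ have the sizes used in Algorithm 1. Let $\bar Y$ be the average of $\omega(\gamma)Y(\gamma)$ over a family $\Gamma$. Then $\mathbb E\bar Y=1$, and $\mathbb E\bar Y^2$ is at most $1+O(k^2/n)$ times*

- *(a) $1+4kq^k$, if $\Gamma$ is the family of all cycles;*
- *(b) $(1-q)^{-2}+nq^k$, if $\Gamma$ is the family of paths with given endpoints;*
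- *(c) $1+nq^k$, if $\Gamma$ is the family of all paths.*

*The same holds with $\omega\equiv1$.*

*Proof.* The inner vertices receive distinct colours with probability at least $k!/k^k\ge e^{-k}$. Hence $\mathbb E\omega(\gamma)=1$ and

$$\mathbb E[\omega(\gamma)\omega(\gamma')]\le1+e^k/R\le1+1/n.$$

The colourings are independent of the data, and the terms in Lemma 2 are nonnegative. So it suffices to treat $\omega\equiv1$. For $\gamma'$ uniform in $\Gamma$,

$$\mathbb E\bar Y^2\le\max_\gamma\sum_{J\subseteq\gamma}a_J(n/\kappa)^{|J|}\Pr(J\subseteq\gamma').\tag{3}$$

Let $m=(1-\delta/4)n$. For large $n$ we have $|W|-k\ge m$, and $n/(\kappa m)\le q$.

(a) Suppose $J\ne\gamma$ has $j$ edges, forming $r$ maximal segments. It then has $j+r$ vertices. Each segment has at most $2k$ placements along $\gamma'$, so

$$\Pr(J\subseteq\gamma')\le(2k)^rm^{-j-r}.\tag{4}$$

Summing over the starting points and lengths of the segments, these $J$ contribute to (3) at most

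$$\sum_{r\ge0}\frac1{r!}\Big(\frac{2k^2}m\cdot\frac q{1-q}\Big)^r=1+O(k^2/n).\tag{5}$$

The term $J=\gamma$ contributes at most $4kq^k$.

(b) A set $J\ne\gamma$ consists of a possibly empty segment at each endpoint and $r$ further segments. It has $j+r$ vertices in $W$. The placements of the end segments are forced, so (4) still holds. Summing over the lengths of the end segments multiplies (5) by at most $(1-q)^{-2}$. The term $J=\gamma$ contributes at most $(n/\kappa)^km^{-(k-1)}\le nq^k$.

(c) Now a nonempty end segment also requires its vertex in $U$ to be an endpoint of $\gamma'$. This costs a factor of at most $2/(|U|-1)$ for each such segment. So the factor $(1-q)^{-2}$ in (b) becomes $1+O(1/n)$. ∎

**Balanced labels.** The law of $\sigma$ was used only in Lemma 2, to average a nonnegative function of at most $k+1$ labels. If $\sigma$ is uniform among exactly balanced vectors, those labels have density at most $n^{k+1}/(n)_{k+1}=1+O(k^2/n)$ with respect to independent signs. Lemma 3, and with it Theorem 1, therefore holds in that case too.

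## B. Proof of Theorem 1 and Corollary 1

**Running time.** Fix a colouring and extend walks one edge at a time. After $r$ steps, the state consists of the initial vertex, the current vertex, the colours used on inner vertices, and the set of layers used an odd number of times.

A word belongs to $\mathcal E$ exactly when this last set is empty at every multiple of $p$. For such a word the set never has more than $p/2$ elements. So each step has at most $n^22^k\binom T{\le p/2}$ states, each with at most $nT$ transitions. Multiply by $k$ steps, $R$ colourings and $n$ choices of $y$. The bound follows from $k\le p+O_\delta(\log n)$.

**Detection.** Under $\mathbb Q$, distinct multilinear monomials are orthonormal. So $\mathbb E_{\mathbb Q}[X(\gamma)X(\gamma')]$ vanishes unless $\gamma'$ is one of the $2k$ cycles with the same edges as $\gamma$. In that case it lies between $0$ and $|\mathcal E|=\theta^k$. Also $\mathbb E_{\mathbb P}\Phi=(n)_k\beta^k$. Together with Lemma 3(a), this gives

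$$\mathbb E_{\mathbb Q}\Phi=0,\qquad \mathbb E_{\mathbb Q}\Phi^2\le V\le4kq^k(\mathbb E_{\mathbb P}\Phi)^2,\qquad \frac{\operatorname{Var}_{\mathbb P}\Phi}{(\mathbb E_{\mathbb P}\Phi)^2}=O\Big(\frac{k^2}n+kq^k\Big).\tag{6}$$

Since $q^k\le n^{-2}$, we have $\sqrt{nV}=o(\mathbb E_{\mathbb P}\Phi)$. Both errors vanish by Chebyshev's inequality.

**Recovery.** Fix $y$. By symmetry it suffices to show that $\Psi=r_x^\top Fr_y$ has sign $\sigma_x\sigma_y$ with probability $1-o(1)$. Steps 2, 3 and 4 use disjoint sets of edges, which are independent given $\sigma$. The matrix $F$ is symmetric because $\mathcal E$ is closed under reversal.

Positive rescalings do not change the output. Scale $F$ so that $\mathbb E[F_{ab}\sigma_a\sigma_b]=1$, and divide $z$ by $N=\binom{|U|}2\asymp n^2$. Put

$$G=\frac1N\sum_{a<b}F_{ab}\sigma_a\sigma_b,\qquad H=\frac1N\sum_{a<b}F_{ab}^2.$$

By Lemma 3(c), $G\to1$ in $L^2$. By Lemma 3(b), $\mathbb EH=O(1)$.

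Given $\sigma$ and $F$, the $z_t$ are independent, with mean $\mu_tG$ and variance at most $2H/N$. Write $\Lambda=n|\mu|^2$ and $\lambda=\langle z,\mu\rangle$. Since $N|\mu|^2\to\infty$,

$$\lambda=(1+o_P(1))|\mu|^2,\qquad |z|^2=O_P(|\mu|^2+T/n^2).$$

Consequently

$$\zeta:=\frac{|z|^2}{|U|\lambda^2}=O_P\Big(\frac1\Lambda+\frac T{n\Lambda^2}\Big).$$

Khintchine's inequality gives $\beta^2\le p|\mu|^2$, and $\theta\ge\sqrt T$. Hence $1\le\kappa\le p\Lambda/\sqrt T$, so $T/\Lambda^2\le p^2=o(n)$. Thus $\zeta\to0$ in probability.

Now condition on $\sigma$, $F$ and $z$. For $v\in\{x,y\}$ we have $r_v=\lambda\sigma_v\sigma_U+\eta_v$, where $\sigma_U$ is the restriction of $\sigma$ to $U$. All coordinates of $\eta_x$ and $\eta_y$ are independent and centred, with variance at most $2|z|^2$. So $\Psi$ has mean $2NG\lambda^2\sigma_x\sigma_y$, and its variance is at most

$$4\lambda^2|z|^2|F\sigma_U|^2+4|z|^4\|F\|_{\mathrm F}^2\le8NH|U|^2\lambda^4(\zeta+\zeta^2).$$

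By Chebyshev's inequality, the conditional probability of error is $O(H(\zeta+\zeta^2)/G^2)$. This tends to zero in probability, and bounded convergence finishes the proof. ∎

**Proof of Corollary 1.** We may assume $c\le1$. Since $T\le n^{O(1)}$, we have $\ell_*=\Omega(1)$. Hence $m=\lceil4e^2/(s^2T)\rceil=O(\ell_*)$.

If $m\le T$, take $p=2m$. Then (2) gives $\kappa_p\ge2$. Otherwise $T=O(\ell_*)$, and we take $p$ to be a large constant even multiple of $T$. Then (2) gives $\kappa_p\ge1+c/2$.

In both cases $p=O(\ell_*)=O(\log n)$, and

$$\log\binom T{\le p/2}=O\big(\ell_*\log(eT/\ell_*)\big)=O(\log n).$$

The last step is clear if $\ell_*=T$. Otherwise it follows from $T/\ell_*=u\log(2+u)$, where $u=T/\log n$. Theorem 1 now applies. ∎

## C. Proof of Theorem 2 and Corollary 2

The $X^\alpha$ form an orthonormal basis under $\mathbb Q$. In the random-sign model, $(\mathbb E_{\mathbb P}X^\alpha)^2$ equals $(s/n)^{|\alpha|}$ if $\alpha$ is even, and zero otherwise. For a space $\mathcal V$ spanned by monomials it follows that

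$$\operatorname{Adv}(\mathcal V)^2=\sum_{\alpha\ne\emptyset\text{ even},\ X^\alpha\in\mathcal V}(s/n)^{|\alpha|}.\tag{7}$$

An even set has even size $k$. Ordering its triples and orienting its edges gives $2^kk!$ distinct sequences. In each, the $2k$ vertices form an even word and so do the $k$ layers. Hence

$$\#\{\alpha\text{ even}:|\alpha|=k\}\le\frac{(2k-1)!!\,n^k\,\theta_k^k}{2^kk!}\le(n\theta_k)^k.\tag{8}$$

At degree $D$ we obtain

$$\operatorname{Adv}^2\le\sum_{2\le k\le D,\ k\text{ even}}(s\theta_k)^k.$$

If $s\theta_D\le1-\delta$, the $k$th term is at most $(1-\delta)^k$. For fixed $k$ it tends to zero, because $\theta_k/\theta_D\to0$ by (2). Dominated convergence proves the first claim.

For the second claim, take $p=k=D$ and $\omega\equiv1$. Then $\Phi$ has degree $D$, and its mean under $\mathbb P$ does not depend on $\tau$. Since $Dq^D\to0$ and $D^2/n\to0$, (6) gives strong separation. ∎

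**Proof of Corollary 2.** Over all polynomials, $\operatorname{Adv}^2=\chi^2(\mathbb P\,\|\,\mathbb Q)$. Since $\theta_D\le T$, the first claim follows from Theorem 2 with $D$ larger than the number of variables. For the second, apply Theorem 1 and (2), with $p$ a large constant even multiple of $T$. ∎

## D. Proof of Theorem 3

For the second claim, use the path sum from vertex $1$ to vertex $2$, with $p=k=D$ and $\omega\equiv1$. By Lemma 3(b), its correlation with $\sigma_1\sigma_2$ is at least $1-q-o(1)\ge\delta/3-o(1)$.

For the first claim we use the binary-observation bound of Schramm and Wein (2022). Suppose the observations are conditionally independent Bernoulli variables, with random means in $[\pi_0,\pi_1]\subset(0,1)$. Then the squared degree-$D$ correlation with a target is at most

$$\sum_{|\alpha|\le D}\frac{\mathrm{cum}_\alpha^2}{(\pi_0(1-\pi_1))^{|\alpha|}},$$

where $\mathrm{cum}_\alpha$ is the joint cumulant of the target and the means indexed by the set $\alpha$.

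In our case $\pi_0(1-\pi_1)\ge\rho/8$, and the target has mean zero. Let $K_\alpha$ be the joint cumulant of $\sigma_1\sigma_2$ and the variables $\tau_t\sigma_i\sigma_j$ indexed by $\alpha$. Shift invariance and multilinearity give

$$\operatorname{Corr}_D^2\le\sum_{k=1}^D(8s/n)^k\sum_{|\alpha|=k}K_\alpha^2.$$

It therefore suffices to prove, for $1\le k<n$ and an absolute constant $C_1$, that

$$\sum_{|\alpha|=k}K_\alpha^2\le n^{-1}\big(C_1n\sqrt{Tk}\big)^k.\tag{9}$$

**Summing over layers.** Treat the target as one more edge, which carries no layer, and put $h=k+1$. Describe $h$ ordered and oriented edges, none of them a loop, by $\mathbf v\in[n]^{2h}$. Describe the layers by $w\in[T]^k$, and let $K(\mathbf v,w)$ be the corresponding cumulant.

By the moment–cumulant formula, $|K(\mathbf v,w)|$ is at most the number of ordered partitions of the $h$ edges into blocks that are even in both vertices and layers. Let $\Pi(\mathbf v)$ be the set of ordered partitions whose blocks are even in the vertices. The number of words $w$ that are even on every block of $\pi$ is

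$$L(\pi)\le T^{k/2}\prod_{B\in\pi}|B|^{|B|/2}.$$

By the triangle inequality in $\ell^2$,

$$\Big(\sum_wK(\mathbf v,w)^2\Big)^{1/2}\le\sum_{\pi\in\Pi(\mathbf v)}\sqrt{L(\pi)}\le T^{k/4}h^{h/4}\sum_{\pi\in\Pi(\mathbf v)}\prod_{B\in\pi}\Big(\frac{|B|}h\Big)^{|B|/4}.\tag{10}$$

**Summing over partitions.** For a pairing $M$ of the $2h$ vertex positions, write $M\sim\mathbf v$ if it pairs only equal vertices. Such a pairing links the edges into $c(M)$ closed trails, each of length at least two. For each $\pi\in\Pi(\mathbf v)$ there is an $M\sim\mathbf v$ for which every block is a union of trails.

Fix $M$ and the block sizes $b_1,b_2,\dots$, for which there are at most $2^h$ choices. Summing over the block to which each trail is assigned bounds the contribution to the last sum in (10) by

$$\Big(\sum_i\sqrt{b_i/h}\Big)^{c(M)}\le h^{c(M)/2}.$$

So that sum is at most $2^h\sum_{M\sim\mathbf v}h^{c(M)/2}$.

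**Summing over vertices.** Let $c(M,M')$ be the number of components of the union of two pairings. At most $n^{c(M,M')}$ sequences $\mathbf v$ are compatible with both. For any fixed $M$ we have the classical identity

$$\sum_{M'}u^{c(M,M')}=u(u+2)\cdots(u+2h-2).$$

Also $c(M)=c(M,M_0)$, where $M_0$ pairs the two ends of each edge. By the arithmetic–geometric mean inequality,

$$\sum_{\mathbf v}\Big(\sum_{M\sim\mathbf v}h^{c(M)/2}\Big)^2\le\sum_Mh^{c(M)}\sum_{M'}n^{c(M,M')}\le(3h)^h(3n)^h.$$

Each $\alpha$ has $2^kk!$ ordered and oriented descriptions, and the $n(n-1)$ choices of the target are symmetric. Hence

$$\sum_{|\alpha|=k}K_\alpha^2\le\frac{T^{k/2}h^{h/2}(36hn)^h}{n(n-1)\,2^kk!}.$$

This implies (9), since $k!\ge(k/e)^k$. ∎

## E. Proof of Theorem 4

For the second claim, take $p=2(\ell-2)$ and $\omega\equiv1$. By (2), $\kappa_p\ge5/(e\sqrt3)>1$, so (6) gives strong separation. Multiply the factors of a monomial of $\Phi$ in their order along the cycle. Each prefix has at most two odd vertices and $p/2$ odd layers, so $\Phi\in\mathcal V_\ell$.

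The first claim follows from (7) and the next lemma, by summing a geometric series over even $k\ge2$.

**Lemma 4.** *The number of even sets of size $k$ and width at most $\ell$ is at most $(e^{27}n\sqrt{T\ell})^k$.*

*Proof.* For $k\le\ell$ this follows from (8) and (2). Assume from now on that $k\ge\ell$.

A *diagram* on a finite label set $L$ is a partial matching $M$ of the slots $L\times\{1,2,3\}$. Call it *narrow* if there is a rooted binary tree with leaf set $L$ such that, for every node, at most $\ell$ pairs have exactly one end below that node. The restriction of a narrow diagram to a subset of its labels is narrow. Define

$$Z(k)=\frac{\ell^k}{k!}\sum_{M\text{ narrow on }[k]}\ell^{-|M|}.$$

**From monomials to diagrams.** Let $\alpha$ be even, of size $k$ and width at most $\ell$. Label its triples in any of the $k!$ ways. Put the two vertices of a triple in slots 1 and 2, in increasing order, and its layer in slot 3.

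Go up the tree of Definition 1. At each node, match any two unmatched slots below it that carry the same index. If $\alpha'$ is the set below the node, the slots left unmatched then correspond to $\partial\alpha'$. Since $\alpha$ is even, $\partial\alpha'=\partial(\alpha\setminus\alpha')$, so at most $\ell$ slots are left, and none at the root.

The result is a narrow perfect matching, with $k$ pairs of vertex slots and $k/2$ pairs of layer slots. There are at most $n^kT^{k/2}$ ways to fill such a matching with indices. As $|M|=3k/2$, the number of sets $\alpha$ is at most $n^k(T\ell)^{k/2}Z(k)$. It remains to show that

$$\log Z(k)\le27k-12\sqrt{k\ell}\qquad\text{for all }k\ge\ell.\tag{11}$$

**Base case.** Let $\ell\le k\le3\ell$. Summing over all sets of pairs of slots,

$$Z(k)\le e^\ell(1+1/\ell)^{9k^2/2}\le e^{15k}.$$

This implies (11), because $\sqrt{k\ell}\le k$.

**Induction step.** Let $k>3\ell$. Every binary tree with $k$ leaves has a node with $k_1\in[k/3,2k/3]$ leaves below it. Put $k_2=k-k_1$. A narrow diagram is thus specified by a set of $k_1$ labels, a narrow diagram on each side, and at most $\ell$ crossing pairs.

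There are at most $9k^2/4$ possible crossing pairs, so their total weight is at most

$$\sum_{j\le\ell}\frac{(9k^2/4)^j}{j!\,\ell^j}\le e^\ell\Big(\frac{3k}{2\ell}\Big)^{2\ell}.$$

The $\binom k{k_1}$ choices of labels are absorbed by the factorials in $Z$. Therefore

$$Z(k)\le k\,e^\ell\Big(\frac{3k}{2\ell}\Big)^{2\ell}\max_{k_1}Z(k_1)Z(k_2)\le e^{4\sqrt{k\ell}}\max_{k_1}Z(k_1)Z(k_2).$$

Here we used $\log k\le\sqrt k$ and $\log(3u/2)\le\sqrt u$ for $u>0$. Both $k_1$ and $k_2$ exceed $\ell$, and $\sqrt{k_1}+\sqrt{k_2}\ge\frac43\sqrt k$. The induction hypothesis gives

$$\log Z(k)\le4\sqrt{k\ell}+27k-16\sqrt{k\ell},$$

which is (11). ∎
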